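# Parameter Drift of the Natural Adaptation Law under Bounded Human Torque: A Necessary and Sufficient Condition for Periodic Tracking with High Feedback Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural adaptation law (NAL) keeps the inertial estimates of a robot physically consistent, and it has replaced parameter projection in exoskeleton control. Projection also prevented drift under human torque, whereas the physically consistent parameters form an unbounded cone. This paper determines when the unmodified NAL prevents drift by itself, for rigid serial revolute arms without saturation. Call a law drift-free if, for every disturbance bound and initial state, all sufficiently large feedback gains keep its estimates bounded. On a periodic reference, the NAL is drift-free if and only if two conditions hold: no nonnegative mass distribution with nonzero joint-space inertia can follow the reference under constant torque, and no link swings under gravity about a fixed pivot. If the first condition fails, an arbitrarily small vanishing torque causes drift for every choice of gains. Almost every repeated quintic point-to-point motion satisfies the first condition, and a reduced law without leakage or projection then avoids the second. For a common class of arms, almost every back-and-forth quintic motion makes the NAL drift-free, although it is not persistently exciting and the gradient law drifts at every gain.

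## I. Introduction

### A. Overview

In physical human-robot interaction, the operator applies a torque that is bounded but otherwise unpredictable. Such a torque can make the estimates of an adaptive controller grow without bound. The original virtual decomposition control (VDC) scheme [1] prevents this by projection, which needs two bounds for each parameter.

Hejrati and Mattila [2] dispense with these bounds in their exoskeleton controller. They use the NAL of Lee, Kwon and Park [3], without leakage, together with a barrier Lyapunov function (BLF) [4]. Their estimates remain bounded in experiments with fifth-order point-to-point trajectories. However, their Lyapunov argument treats the term containing the human torque as a constant. This paper asks whether physical consistency can replace the bounds when that torque varies in time.

### B. Related Works

*1) Parameter Drift:* Drift under bounded or vanishing disturbances is classical [5], [6], and it occurs in adaptive robot control [7]. In the Slotine–Li controller [8], velocity noise is known to cause drift by entering the update law quadratically [9]. The usual remedies modify the law by leakage, dead zones or projection [6], or by forgetting in unexcited directions [10]. For an unmodified law, Narendra and Annaswamy [11] obtain boundedness from persistent excitation (PE) that is strong relative to the disturbance, and show that boundedness can otherwise fail.

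*2) Physically Consistent Adaptation:* Physical consistency is expressed by positive definiteness of the pseudo-inertia matrices [12]. The NAL is a mirror descent law on this cone, and the implicit regularization of such laws without disturbances is studied in [13]. Recent work on geometric adaptation adds leakage to prevent drift [14].

The closest idea to the present one comes from statistics. Slawski, Li and Hein [15] show that a semidefinite constraint can replace regularization in static least squares. Definition 1 below is the time-domain analogue of a condition discussed there. Our drift constructions use the method of approximating paths by oscillatory inputs [16]. We know of no earlier boundedness result for the unmodified NAL under persistent disturbances without PE.

### C. Aims and Contributions

We study the inertial adaptation and the BLF of [2]. The neural networks, body-frame integrators and actuator constraints of that work are not included. The contributions are the following.

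- Excitation is needed only on the physical cone. Under this condition, for the NAL in reduced coordinates on an arm with no link pivoting under gravity, a feedback gain of order $(1+\delta)^2$ against torques of size $\delta$ gives estimates of order $1+\delta$ and a uniform distance from the barrier (Theorem 1).
- For periodic references, a necessary and sufficient condition for the NAL to be drift-free is obtained (Theorems 2–4).
- Almost every recurring quintic motion provides the required excitation (Theorem 5). This separates the NAL from the gradient law (Corollary 1).

Section II gives the model and definitions, and Section III removes the parameters that never affect the torque. Section IV contains the stability analysis, which Section V applies to concrete trajectories. Section VI concludes, and the Appendix contains the drift constructions.

## II. Mathematical Preliminaries

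### A. Human-Robot Model and Control Law

Consider a fixed-base chain with $n$ revolute joints. The pose of link $i$ is

$$G_i(q)=E_1e^{q_1\Xi_1}\cdots E_ie^{q_i\Xi_i}\in SE(3),$$

where the $E_j$ are constant and the $\Xi_j$ are the joint twists. As in [2], human and robot inertias are added. Link $i$ has pseudo-inertia $\mathcal L_i=\int\rho\rho^Tdm\succ0$, where $\rho\in\mathbb R^4$ is the homogeneous position in the link frame. Actuator $i$ has inertia $\mathcal I_i>0$.

Let $\theta$ collect these parameters. Let $\mathbf g\in\mathbb R^4$ be the gravity vector with a zero appended, and let $\mathbf e_4=(0,0,0,1)^T$. The inertia matrix and potential are given by

$$\dot q^TM_\theta\dot q=\sum_i\operatorname{tr}(\dot G_i\mathcal L_i\dot G_i^T)+\sum_i\mathcal I_i\dot q_i^2,\qquad U_\theta=-\sum_i\mathbf g^TG_i\mathcal L_i\mathbf e_4. \tag{1}$$

Let $C_\theta$ be the Christoffel form of the Coriolis matrix. Then $\dot M_\theta-2C_\theta$ is skew-symmetric and $C_\theta(q,x)y=C_\theta(q,y)x$. These objects are linear in $\theta$, so they are also defined for signed parameters. We omit the subscript for the true parameter, for which $\underline mI\preceq M(q)\preceq\bar mI$ with $\underline m>0$. The dynamics are

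$$M\ddot q+C\dot q+\nabla U=\tau-d, \tag{2}$$

where $d$ contains the human torque and other disturbances.

For a reference $q_d$ and $\lambda>0$, define

$$e=q_d-q,\qquad \dot q_r=\dot q_d+\lambda e,\qquad e_a=q_r-q,\qquad s=\dot e_a=\dot e+\lambda e.$$

The regressor is $Y\theta=M_\theta(q)\ddot q_r+C_\theta(q,\dot q)\dot q_r+\nabla U_\theta(q)$. The control law is

$$\tau=Y\hat\theta+kK_0(q)s+\beta,\qquad \beta_i=k_{Ii}e_{ai}+\frac{e_{ai}}{k_{bi}^2-e_{ai}^2}. \tag{3}$$

Here $k>0$ is the feedback gain, $K_0$ is smooth and symmetric with $I\preceq K_0\preceq\bar kI$, $k_{Ii}\ge0$, and $|e_{ai}(0)|<k_{bi}$.

### B. Adaptation Laws

To treat several laws together, divide the parameter into symmetric *matrix blocks* $\mathcal L_j$ and a *free block* $\phi$. The update rules are

$$\dot{\hat{\mathcal L}}_j=\gamma_j^{-1}\hat{\mathcal L}_j\mathcal S_j\hat{\mathcal L}_j,\qquad \dot{\hat\phi}=\Gamma\mathcal S_\phi, \tag{4}$$

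with $\gamma_j>0$, $\Gamma\succ0$ and $\hat{\mathcal L}_j(0)\succ0$. The terms $\mathcal S_j,\mathcal S_\phi$ are the blocks of $Y^*s$. Adjoints and norms refer to the trace inner product.

In the *NAL*, each link is a $4\times4$ block, each actuator is a $1\times1$ block, and there is no free block. In the *gradient law*, all parameters are free. A third law is defined in Section III.

We regard $\beta$ as one more estimate and put

$$\hat\Theta=(\hat\theta,\beta),\qquad \Theta=(\theta,0),\qquad \Phi=[\,Y\ \ I\,].$$

Then (2) and (3) give

$$M\dot s+Cs+kK_0s=d-\Phi(\hat\Theta-\Theta). \tag{5}$$

The operator $\Phi=\Phi(t,e,s)$ is smooth in $(e,s)$. Write $\Phi_d(t)=\Phi(t,0,0)$.

Let $\mathcal K$ be the closed cone of vectors $X=(\theta',b)$ whose matrix blocks are positive semidefinite. The free block and $b\in\mathbb R^n$ are unrestricted. We write $M_X,C_X,U_X$ for the quantities belonging to $\theta'$.

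**Definition 1.** The reference is *cone exciting* if there are $T,\alpha>0$ such that

$$\int_t^{t+T}|\Phi_d(x)X|^2dx\ge\alpha|X|^2\qquad\text{for all }t\ge0,\ X\in\mathcal K. \tag{6}$$

PE requires (6) for all signed $X$.

**Definition 2.** A *phantom* is a nonzero $N\in\mathcal K$ with $\Phi_dN\equiv0$. It is *inertial* if $w^TM_N(q_d(t))w>0$ for some $w$ and $t$.

For the NAL, a phantom is a nonnegative mass distribution that follows the reference under a constant torque. By compactness, a periodic reference is cone exciting exactly when it has no phantom.

**Definition 3.** A law is *drift-free* on a reference if, for every $\delta$ and every initial state, there is $k_0$ such that $\hat\Theta$ is bounded whenever $k\ge k_0$ and $|d|\le\delta$.

### C. Lemmas and Assumptions

The following assumptions hold throughout.

**Assumption 1.** The disturbance is measurable, and $|d(t)|\le\delta$.

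**Assumption 2.** The signals $q_d,\dot q_d,\ddot q_d$ are bounded, and $\ddot q_d$ is Lipschitz.

Introduce the dual variable $z=(-\gamma_j\hat{\mathcal L}_j^{-1},\ \Gamma^{-1}\hat\phi,\ e_a)$. It ranges over the open convex set $\Omega$ defined by $z_j\prec0$ and $|e_{ai}|<k_{bi}$. Let

$$F(z)=-\sum_j\gamma_j\log\det(-z_j)+\tfrac12z_\phi^T\Gamma z_\phi+\sum_i\int_0^{e_{ai}}\beta_i(x)\,dx.$$

The first lemma is the standard mirror descent description [3], [13], with the barrier included.

**Lemma 1.** We have $\hat\Theta=\nabla F(z)$ and $\dot z=\Phi^*s$. The Hessian $\nabla^2F$ is positive definite and has norm at most $c(1+|\hat\Theta|^2)$. For $X\in\operatorname{int}\mathcal K$, the function $F_X=F-\langle X,\cdot\rangle$ has compact sublevel sets in $\Omega$.

**Proof.** The identities follow by differentiation. The blocks of the Hessian are $S\mapsto\gamma_j^{-1}\hat{\mathcal L}_jS\hat{\mathcal L}_j$, the matrix $\Gamma$, and the slopes $\kappa_i(\beta_i)=d\beta_i/de_{ai}$. The ratio $\kappa_i(x)/(1+x^2)$ is even, positive and continuous, and tends to $2$ as $|x|\to\infty$. Hence

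$$c^{-1}(1+x^2)\le\kappa_i(x)\le c(1+x^2). \tag{7}$$

Each block of $F_X$ is bounded below and tends to infinity on leaving the compact subsets of its domain. For a matrix block, this follows from $-\operatorname{tr}(X_jz_j)\ge\lambda_{\min}(X_j)\operatorname{tr}(-z_j)$. ∎

By (5), the usual accompanying function satisfies

$$\frac{d}{dt}\Big(\tfrac12s^TMs+F_\Theta(z)\Big)=-ks^TK_0s+s^Td\le\frac{\delta^2}{4k}. \tag{8}$$

Thus solutions exist for all $t\ge0$. This function also diverges when an estimate becomes singular, which Definition 1 does not rule out. The next lemma gives a storage function that measures only the size of the estimate.

**Lemma 2.** For each $a\ge1$, there are a function $W_a\ge0$ and a map $P_a$ on $\operatorname{int}\mathcal K$ such that

$$\frac{d}{dt}W_a(\hat\Theta)=s^T\Phi\big(\hat\Theta-P_a(\hat\Theta)\big),\qquad |P_a|\le pa, \tag{9}$$

where $p$ depends only on the dimensions. For all $R_0,v>0$, the quantities

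$$\sup\{W_a(X):|X|\le R_0a\},\qquad \sup\{|X|/a:W_a(X)\le v\} \tag{10}$$

are finite. If there is no free block, they are bounded uniformly in $a$.

**Proof.** Take

$$W_a=\sum_j\gamma_j\log\det\Big(I+\frac{\hat{\mathcal L}_j}{a}\Big)+\tfrac12\hat\phi^T\Gamma^{-1}\hat\phi+\sum_i\int_0^{|\beta_i|}\frac{x^2\,dx}{(a+x)\kappa_i(x)}.$$

A matrix term has derivative $\operatorname{tr}\big(\mathcal S_j\hat{\mathcal L}_j^2(aI+\hat{\mathcal L}_j)^{-1}\big)$. A barrier term has derivative $s_i\beta_i|\beta_i|/(a+|\beta_i|)$. Therefore (9) holds with

$$P_a=\Big(a\hat{\mathcal L}_j(aI+\hat{\mathcal L}_j)^{-1},\ 0,\ \frac{a\beta_i}{a+|\beta_i|}\Big).$$

By (7), a barrier term is at most $c\log(1+|\beta_i|/a)$. Integrating only over $x\ge1$ shows that it is at least $(2c)^{-1}[\log(1+|\beta_i|/a)-\log2]$. The matrix terms depend only on $\hat{\mathcal L}_j/a$, and are continuous and proper on the closed cone. This proves the claims about (10). ∎

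## III. Reduction of the Human-Robot Model

### A. Fixed Points of the Links

Some mass never moves, such as mass on the first axis. Define

$$\mathcal F_i=\{\rho\in\mathbb R^4:G_i(q)\rho\text{ does not depend on }q\}.$$

**Lemma 3.** Suppose that, for each $j\le i$, the vector $\partial_jG_i(q)\rho$ vanishes at some configuration, which may depend on $j$. Then $\rho\in\mathcal F_i$.

Consequently, for the NAL, if $X\in\mathcal K$ and $M_X(q)=0$ at one configuration, then the actuator blocks of $X$ vanish and each link block has range in $\mathcal F_i$. In that case $\Phi_dX$ is constant.

**Proof.** Since $\partial_iG_i=G_i\Xi_i$ and $G_i$ is invertible, $\Xi_i\rho=0$. Hence $G_i(q)\rho=G_{i-1}(q)E_i\rho$ for all $q$. Induction on $i$, with $G_0=I$, proves the first claim.

By (1), each diagonal entry of $M_X(q)$ is a sum of nonnegative terms. If all vanish, the actuator blocks vanish and the first claim applies to the range of every link block. Then $M_X\equiv0$ and $U_X$ is constant. ∎

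**Definition 4.** Link $i$ is a *pendulum link* if $\mathcal F_i$ contains a vector with last entry $1$ and $\mathbf g^TG_i(q)$ is not constant.

Such a link swings under gravity about a fixed pivot, as in a spherical shoulder. There is no pendulum link without gravity. There is also none if the first axis is vertical and the second axis does not meet it, because by the proof of Lemma 3 a pivot of any later link lies on both axes.

### B. Reduced Adaptation Law

Let the columns of $\Pi_i$ be an orthonormal basis of $\mathcal F_i^\perp$. The kinetic energy of link $i$ depends only on $\bar{\mathcal L}_i=\Pi_i^T\mathcal L_i\Pi_i$. Up to a constant, its potential is $-\mathbf g^TG_i\Pi_ih_i$, where $h_i=\Pi_i^T\mathcal L_i\mathbf e_4$. If the link is not a pendulum link, either this potential is constant, or $\mathcal F_i\perp\mathbf e_4$ and $h_i=\bar{\mathcal L}_i\Pi_i^T\mathbf e_4$.

The *reduced law* is (4) with matrix blocks $\bar{\mathcal L}_i$ and $\mathcal I_i$. Its free block consists of the vectors $h_i$ of the pendulum links, taken modulo the combinations whose total potential is constant. It uses no leakage and no parameter bounds.

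**Lemma 4.** If there is no pendulum link, the reduced law has no free block and produces the same motion as the NAL. The estimates of one law are bounded if and only if those of the other are.

**Proof.** Use a basis adapted to $\mathcal F_i^\perp\oplus\mathcal F_i$. The regressor depends on $\mathcal L_i$ only through $\bar{\mathcal L}_i$, so only the upper-left block of $\mathcal S_i$ is nonzero. The upper-left block $J$ of $\hat{\mathcal L}_i$ therefore obeys (4) by itself.

The inverse $Z=\hat{\mathcal L}_i^{-1}$ satisfies $\dot Z=-\mathcal S_i/\gamma_i$, so $Z_{12}$ and $Z_{22}$ are constant. With $\xi=-Z_{12}Z_{22}^{-1}$, block inversion gives

$$\hat{\mathcal L}_i=\begin{bmatrix}J&J\xi\\ \xi^TJ&Z_{22}^{-1}+\xi^TJ\xi\end{bmatrix}.\qquad ∎$$

## IV. Stability Proof and Drift Analysis

### A. Boundedness under Cone Excitation

A large estimate lies in $\mathcal K$, so by (6) it commands a large torque. The feedback must oppose this torque, and it then dissipates more than the human can supply. The following theorem makes this precise.

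**Theorem 1.** Consider any law (4) with a cone exciting reference, not necessarily periodic. Fix $r>0$ and put $a=1+\delta$. There is a constant $c$ such that, whenever $k\ge ca^2$ and $|e(0)|,|s(0)|,|\hat\Theta(0)|\le r$,

$$|\hat\Theta(t)|\le ca,\qquad k_{bi}-|e_{ai}(t)|\ge\frac1{ca},\qquad |s(t)|\le c\Big(|s(0)|e^{-kt/c}+\frac ak\Big) \tag{11}$$

for all $t\ge0$ and all $|d|\le\delta$. If there is no free block, $c$ is independent of $\delta$.

**Proof.** *Step 1: constants.* Let $r_1=r\sqrt{\bar m/\underline m}+2$. On the region $|e|,|s|\le r_1$, the operator $\Phi$ is bounded and Lipschitz. Hence there is $D$, independent of $a$ and $k$, such that

$$|d+\Phi\Theta|\le Da,\qquad |d+\Phi(\Theta-P_a)|\le Da.$$

On this region, (5) and (9) show that $V=\frac12s^TMs+W_a(\hat\Theta)$ satisfies

$$\dot V=-ks^TK_0s+s^T\big(d+\Phi(\Theta-P_a)\big)\le-k|s|^2+Da|s|\le\frac{D^2a^2}{4k}. \tag{12}$$

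Set

$$R_0=\max\Big\{r,\ \frac{(\bar k+1)D\sqrt T+1}{\sqrt\alpha}\Big\},\qquad V_1=\tfrac12\bar mr_1^2+\sup_{|X|\le R_0a}W_a(X).$$

By Lemma 2, choose $R>R_0$ so that $W_a(X)\le V_1+2$ implies $|X|\le(R-1)a$. Without a free block, $R$ can be chosen independently of $a$.

Write $k=a^2/\epsilon$. The constants in $O(\cdot)$ below, and the required smallness of $\epsilon$, depend on $a$ only through $R$. Let $[0,t^*)$ be the maximal interval on which $|e|,|s|<r_1$ and $|\hat\Theta|<Ra$.

*Step 2: tracking error.* On $[0,t^*)$, the right side of (5) is $O(a)$. Differentiating $s^TMs$, and then using $\dot e=-\lambda e+s$, gives

$$|s|\le\sqrt{\bar m/\underline m}\,|s(0)|e^{-kt/\bar m}+O(a/k),\qquad |e|\le re^{-\lambda t}+O(a/k). \tag{13}$$

For small $\epsilon$, both are at most $r_1-1$. Put $t_1=\epsilon^{-1/2}$. For $t_1\le t<t^*$, (13) and Lemma 1 yield

$$|s|=O(\epsilon/a),\qquad |e|=O(\sqrt\epsilon),\qquad |\dot{\hat\Theta}|=O(\epsilon a). \tag{14}$$

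By (12), for small $\epsilon$, $V$ rises by at most $1$ on any subinterval of $[0,t^*)$ of length at most $\max\{t_1,T\}$.

*Step 3: a large estimate forces dissipation.* Let $[t_0,t_0+T]\subset[t_1,t^*)$, and suppose that $X=\hat\Theta(t_0)$ satisfies $|X|\ge R_0a$. Put $y=\Phi_dX$, so that $|y|$ and $|\dot y|$ are $O(a)$. By (5) and (14),

$$y=-kK_0s+(d+\Phi\Theta)-M\dot s-Cs+O(a\sqrt\epsilon).$$

Multiply by $y^T$ and integrate over the window. Integration by parts and (14) show that $\int y^T(M\dot s+Cs)=O(\epsilon)$. With $\|\cdot\|$ denoting the $L_2$ norm on the window,

$$\|y\|^2\le\|y\|\big(\bar kk\|s\|+Da\sqrt T\big)+O(a^2\sqrt\epsilon).$$

Since $X\in\mathcal K$, (6) gives $\|y\|\ge\big((\bar k+1)D\sqrt T+1\big)a$. Dividing by $\|y\|$, we obtain $k\|s\|\ge Da\sqrt T$ for small $\epsilon$. Then (12) gives

$$V(t_0+T)-V(t_0)\le-\|s\|\big(k\|s\|-Da\sqrt T\big)\le0.$$

*Step 4: induction.* Consider the times $t_j=t_1+(j-1)T$ that are less than $t^*$. We claim that $V(t_j)\le V_1+1$. This holds for $j=1$, because $V(0)\le V_1$. If $|\hat\Theta(t_j)|<R_0a$, then $V(t_j)\le V_1$ and so $V(t_{j+1})\le V_1+1$. Otherwise, Step 3 gives $V(t_{j+1})\le V(t_j)$.

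Thus $V\le V_1+2$ and $|\hat\Theta|\le(R-1)a$ on $[0,t^*)$. Together with Step 2, this forces $t^*=\infty$. The barrier margin follows from $|\beta_i|\le Ra$ and (3). ∎

**Remark 1.** By (3) and (11), the torque is ultimately $O(a)$, uniformly in $k$, and the position error is ultimately $O(a/k)$. Since there is no leakage, (8) and Barbalat's lemma also give exact asymptotic tracking when $d=0$.

### B. Drift Mechanisms

There are two ways in which boundedness can fail.

**Theorem 2.** Consider any law (4) with a periodic reference that has an inertial phantom. For all gains, every initial state and every $\delta>0$, there is a disturbance with $|d|\le\delta$ and $d(t)\to0$ for which $\hat\theta$ is unbounded.

**Proof.** See Appendix B.

**Theorem 3.** Consider the NAL on an arm with a pendulum link, and any periodic reference. There is $\delta_0$, independent of the gains, such that from every initial state some disturbance with $|d|\le\delta_0$ makes $\hat\theta$ unbounded.

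**Proof.** See Appendix C.

**Remark 2.** On an arm without pendulum links, drift of the NAL makes the estimated inertia matrix unbounded, by Lemmas 3 and 4. This matrix multiplies the measured velocity through $\ddot q_r$. In Theorem 3, the diverging quantity may be only the estimated mass at the pivot, and we do not claim that the torque diverges.

These results combine into a characterization for the whole arm.

**Theorem 4.** On a periodic reference, the NAL is drift-free if and only if the arm has no pendulum link and the reference has no inertial phantom.

**Proof.** Necessity follows from Theorems 2 and 3. For sufficiency, pass to the reduced law by Lemma 4. A phantom of that law has a nonzero matrix block, since otherwise $\Phi_dN=b$ forces $N=0$. Replacing each link block $\bar N_i$ by $\Pi_i\bar N_i\Pi_i^T$ gives a phantom of the NAL, which is inertial by Lemma 3. The reduced law therefore has no phantom, and Theorem 1 applies. ∎

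**Remark 3.** Deleting $\beta$ from (3) gives the controller of [3], [8]. The same proofs apply with the component $b$ removed.

## V. Results

This section applies the theorems analytically to trajectories of the type used in [2]. A *stroke* with direction $w\ne0$ is a time translate of

$$q_d(t)=q_0+\sigma(t)w,\qquad \sigma=10(t/t_f)^3-15(t/t_f)^4+6(t/t_f)^5,\qquad 0\le t\le t_f.$$

**Theorem 5.** Suppose that every time window of length $T$ contains each member of a fixed finite family of strokes. Assume one of the following:

- (a) The arm has no pendulum link, and each joint moves alone in some stroke of the family.
- (b) The direction of some stroke in the family has rationally independent entries.

Then the reference is cone exciting for the reduced law, whatever it does between these strokes. The reduced law is therefore drift-free, and so is the NAL if there is no pendulum link.

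**Proof.** By compactness, it suffices to show that $X\in\mathcal K$ is zero if $\Phi_dX=0$ on these strokes. For one stroke, define the real analytic functions

$$m(x)=w^TM_X(q_0+xw)w,\qquad u(x)=U_X(q_0+xw)+x\,b^Tw.$$

The derivative of $\frac12m(\sigma)\dot\sigma^2+u(\sigma)$ is $\dot q_d^T\Phi_dX=0$. Hence

$$m(\sigma)\dot\sigma^2=2\big(u(0)-u(\sigma)\big).$$

As $t\downarrow0$, we have $\dot\sigma^2\sim c\,\sigma^{4/3}$ with $c>0$. If $m\not\equiv0$, the left side vanishes to a non-integer order in $\sigma$, while the right side is analytic in $\sigma$. Therefore $m\equiv0$ on $\mathbb R$.

Since $X\in\mathcal K$, each term of $m$ in (1) is nonnegative and must vanish. Every joint moves in some stroke, so the actuator blocks are zero. For each $\rho$ in the range of $\Pi_i\bar X_i$, the vector $G_i(q_0+xw)\rho$ is constant along the line of every stroke.

In case (a), Lemma 3 gives $\rho\in\mathcal F_i$. In case (b), the line is dense in the configuration torus by Kronecker's theorem, and again $\rho\in\mathcal F_i$. But $\rho\perp\mathcal F_i$, so all matrix blocks vanish.

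What remains is $\nabla U_X+b=0$ on the strokes. In case (a), there is no free block, so $b=0$. In case (b), the identity extends to the line by analyticity and to the torus by density. A gradient on the torus has zero mean. Hence $b=0$ and $U_X$ is constant, which means that the free block is zero. ∎

Condition (b) holds for almost every direction. The next result shows that the boundedness is not an effect of high gain or of PE.

**Corollary 1.** Suppose that axis 1 is vertical, axes 2 and 3 are horizontal and parallel, and axis 2 does not meet axis 1. Let the reference move periodically back and forth along one stroke whose direction $w$ has rationally independent entries. Then the NAL is drift-free. Under the gradient law, for all gains and initial states, an arbitrarily small vanishing disturbance makes $\hat\theta$ unbounded.

**Proof.** There is no pendulum link, so the first claim follows from Theorem 5.

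Orient axes 2 and 3 alike, with unit direction $\nu$ in the frame of link 3. The signed pseudo-inertia $\operatorname{diag}(\frac12I-\nu\nu^T,0)$ has rotational inertia $\nu\nu^T$ and zero potential. Placed on link 3, it contributes $(\dot q_2+\dot q_3)^2$ to (1).

Let $N$ consist of this block multiplied by $-w_2w_3$, together with $\mathcal I_2=w_3^2+w_2w_3$ and $\mathcal I_3=w_2^2+w_2w_3$. Then

$$\dot q^TM_N\dot q=(w_3\dot q_2-w_2\dot q_3)^2.$$

Thus $M_N$ is constant, positive semidefinite and nonzero, and $\Phi_dN=\ddot\sigma M_Nw=0$. The reference is therefore not PE, even for the base parameters. For the gradient law, $N$ is an inertial phantom, and Theorem 2 applies. ∎

**Remark 4.** If a periodic reference holds one joint at a set point, that joint's actuator inertia is an inertial phantom. Theorem 2 then applies, however richly the other joints move. Several joints are held in this way in the multi-operator test of [2]. For the controller (3), such a protocol does not protect against drift.

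Finally, the gain in Definition 3 must be allowed to depend on $\delta$. As in [11], a large disturbance can cancel the excitation. Under the NAL, the resulting growth can be exponential, whereas (8) limits the gradient estimates to $O(\sqrt t)$.

**Proposition 1.** Consider one joint without gravity, with its total inertia $J$ adapted as a $1\times1$ block. There are a PE reference, an initial state and a constant $c$, all independent of $k$, such that some $|d|\le c(1+k)$ gives $\hat J(t)\ge e^t/c$.

**Proof.** Choose $A>0$ with $A(2+1/\lambda)\le k_b/2$. Let $q_d$ be a sinusoid with $\dot q_d+\ddot q_d/\lambda=A\cos t$. Then $\Phi_d=(\ddot q_d,1)$ is PE. Prescribe

$$\dot q_r=v=\tfrac A4e^{-t}(\cos t-\sin t),\qquad e=(v-\dot q_d)/\lambda,\qquad e_a(0)=0.$$

Then $\dot v=-\frac A2e^{-t}\cos t$, $s=v+\dot v/\lambda-A\cos t$, and $|e_a|\le k_b/2$. Equation (4) is solved by

$$\frac{\gamma}{\hat J(t)}=\int_t^\infty\dot vs\,dx=\frac{A^2}2\int_t^\infty e^{-x}\cos^2x\,dx+\frac1\lambda\int_t^\infty\dot v^2dx-\frac{v^2}2.$$

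The integral of $e^{-x}\cos^2x$ lies between $e^{-t}/4$ and $e^{-t}$, and $v^2/2\le A^2e^{-t}/16$. Hence $\gamma/\hat J$ lies between two positive multiples of $e^{-t}$, and $\hat J\dot v$ is bounded. The disturbance required by (5) is

$$d=J\dot s+kK_0s+(\hat J-J)\dot v+\beta,$$

which is bounded by $c(1+k)$. ∎

## VI. Conclusion

Physical consistency can replace parameter bounds when the feedback gain is large enough. For rigid revolute arms on periodic references, the NAL is drift-free exactly when there is no inertial phantom and no pendulum link. Almost every recurring quintic stroke excludes inertial phantoms, and on such references the reduced law also handles pendulum links.

Two questions remain open. Without a free block, the required gain grows at most quadratically with the human torque and in general at least linearly, but the exact order is not determined. It is also not decided whether the drift in Theorem 3 can reach the torque. Saturation and neural network terms were not analyzed.

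## VII. Appendix

### A. Steering the Estimate

Let $q_d$ have period $T$, and let $\mathcal N=\{X:\Phi_dX\equiv0\}$, where $X$ may be signed. We write $\|\cdot\|_\infty$ for the supremum over one period. A *rest state* is a state with $e=s=0$ at a multiple of $T$.

A prescribed $C^2$ error $e(\cdot)$ determines $z$ through $\dot z=\Phi^*s$. As long as $z\in\Omega$, equation (5) gives the disturbance that realizes this error.

**Lemma 5.** From any state and for any $\eta>0$, some disturbance with $|d|\le\eta$ leads to a rest state with $\|\Phi_d(\hat\Theta-\Theta)\|_\infty\le\eta$.

**Proof.** First apply $d=0$. By (8), $s\in L_2\cap L_\infty$, and $z$ stays in a compact subset of $\Omega$. Then $e$ is bounded, and (5) shows that $\dot s$ is bounded and Lipschitz. Barbalat's lemma gives $s,\dot s\to0$.

Hence $e,\dot e,\ddot e,\dot z$ and $\Phi(\hat\Theta-\Theta)$ tend to zero. By periodicity, $\|\Phi_d(\hat\Theta(jT)-\Theta)\|_\infty\to0$.

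On $[jT,(j+1)T]$, multiply $e$ by a fixed smooth cutoff that equals $1$ near the start and $0$ near the end. As $j\to\infty$, the new error tends to zero in $C^2$. The change in $z$ and the required disturbance therefore tend to zero as well. ∎

For a small error $e\in C_c^\infty((0,T);\mathbb R^n)$, Taylor expansion gives the increment of $z$ over one period:

$$\int_0^T\Phi^*s\,dt=\mathcal Ae+Q(e)+O(\|e\|_{C^1}^3),\qquad \mathcal Ae=\int_0^T\Phi_d^*(\dot e+\lambda e)\,dt. \tag{15}$$

Here $Q$ is quadratic and continuous in the $C^1$ norm.

A vector $X$ is orthogonal to the range of $\mathcal A$ exactly when $y=\Phi_dX$ satisfies $\dot y=\lambda y$ on $(0,T)$. Since $y$ is continuous and periodic, this forces $y=0$. Thus the range of $\mathcal A$ is $\mathcal N^\perp$. Fix a linear right inverse $\mathcal A^+$ on this finite-dimensional space.

**Lemma 6.** Let $\psi\in C_c^\infty((0,T);\mathbb R^n)$ satisfy $\mathcal A\psi=0$, with $\psi=0$ allowed. Let $\zeta:[0,\mu_1]\to\Omega$ be a $C^1$ arc with $\zeta'\in Q(\psi)+\mathcal N^\perp$. For every $\eta>0$, the rest state with $z=\zeta(0)$ can be steered to a rest state with $|z-\zeta(\mu_1)|\le\eta$, using

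$$|d|\le\eta+\max_\mu\big\|\Phi_d\big(\nabla F(\zeta(\mu))-\Theta\big)\big\|_\infty.$$

**Proof.** Let $\epsilon^2=\mu_1/\ell$ for a large integer $\ell$, and put $\zeta_j=\zeta(j\epsilon^2)$. On period $j=0,\dots,\ell-1$, prescribe

$$e=\epsilon\psi+\mathcal A^+\big(\zeta_{j+1}-\zeta_j-\epsilon^2Q(\psi)\big).$$

The argument of $\mathcal A^+$ lies in $\mathcal N^\perp$ and is $O(\epsilon^2)$. By (15), the increment of $z$ is $\zeta_{j+1}-\zeta_j+O(\epsilon^3)$. The accumulated error is $O(\epsilon)$, and so is the variation within one period.

Thus $z=\zeta_j+O(\epsilon)$ on period $j$, and $z\in\Omega$ for small $\epsilon$. Since $e=O(\epsilon)$ in $C^2$, (5) gives $d=\Phi_d(\nabla F(\zeta_j)-\Theta)+O(\epsilon)$. ∎

### B. Proof of Theorem 2

*Step 1: an oscillation that acts on the phantom.* Let $N$ be an inertial phantom. Choose $w$ so that the periodic function $m(t)=w^TM_N(q_d(t))w$ has a positive maximum. Near a maximum there is an interval in $(0,T)$ on which $\lambda m-\frac12\dot m\ge c_0>0$.

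In the direction $e=\psi$, the first variation of $\Phi N$ is $(\lambda M_N-C_N)\dot\psi$ plus a bounded matrix times $\psi$. Here we used $C_N(q,x)y=C_N(q,y)x$. For $\psi=\chi(t)w$, skew-symmetry of $\dot M_N-2C_N$ gives

$$\langle N,Q(\psi)\rangle=\int_0^T\big(\lambda m-\tfrac12\dot m\big)\dot\chi^2dt+O\big(\|\chi\|\|\dot\chi\|+\|\chi\|^2\big),$$

with $L_2$ norms. If $\chi\ne0$ is supported in a sufficiently short subinterval, the Poincaré inequality makes this positive. The condition $\mathcal A\psi=0$ imposes only finitely many linear constraints on $\chi$. We can therefore fix $\psi$ with $\mathcal A\psi=0$ and $\langle N,Q\rangle>0$, where $Q=Q(\psi)$.

*Step 2: an unbounded arc with constant reference torque.* Since $\nabla^2F\succ0$, the subspaces $\mathcal N^\perp$ and $(\nabla^2F)^{-1}\mathcal N$ are complementary. Hence there is a unique smooth vector field $f$ on $\Omega$ with

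$$f(z)\in Q+\mathcal N^\perp,\qquad \nabla^2F(z)f(z)\in\mathcal N.$$

Let $\zeta$ be the maximal forward solution of $\zeta'=f(\zeta)$ from any $z_0\in\Omega$, and put $X_0=\nabla F(z_0)$. Then $\nabla F(\zeta)-X_0\in\mathcal N$, so $\Phi_d\nabla F(\zeta)=\Phi_dX_0$ along the arc. Moreover,

$$\frac{d}{d\mu}F_{X_0}(\zeta)=\langle\nabla F(\zeta)-X_0,Q\rangle,\qquad \frac{d}{d\mu}\langle N,\zeta\rangle=\langle N,Q\rangle>0.$$

Suppose that $\nabla F(\zeta)$ were bounded. By the first identity and Lemma 1, $\zeta$ would stay in a compact subset of $\Omega$ on bounded intervals, and so would exist for all $\mu\ge0$. The second identity would then give $\langle N,\zeta\rangle\to\infty$.

However, the matrix blocks contribute nonpositively to $\langle N,\zeta\rangle$, because $N_j\succeq0$ and $\zeta_j\prec0$. The other blocks of $\zeta$ would be bounded. This contradiction shows that $\nabla F(\zeta)$ is unbounded.

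*Step 3: concatenation.* At stage $i\ge1$, put $\eta=\delta/(2i)$ and apply Lemma 5. Then apply Lemma 6 to a compact part of the arc of Step 2 that starts at the resulting rest state. With $|d|\le\delta/i$, we reach a rest state at which

$$|\hat\Theta|>i,\qquad \|\Phi_d(\hat\Theta-\Theta)\|_\infty\le\delta/i.$$

The second bound gives $|\beta|\le c(1+|\hat\theta|)$ at these times, so $\hat\theta$ is unbounded. Each stage lasts at least one period, and $d(t)\to0$. ∎

### C. Proof of Theorem 3

By Theorem 2, we may assume that there is no inertial phantom. Every joint then moves, by Remark 4.

Let $i$ be the first pendulum link, and let $\rho_0\in\mathcal F_i$ have last entry $1$. As in Lemma 3, $E_i\rho_0\in\mathcal F_{i-1}$. By minimality of $i$, $\mathbf g^TG_{i-1}$ is constant. Hence, for some $\rho_1$, the function $u(q)=-\mathbf g^TG_i(q)\rho_1$ is a nonconstant trigonometric polynomial of degree one in $q_i$ alone. Since joint $i$ moves, $y(t)=\nabla u(q_d(t))$ is not constant.

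At least one of $\pm y$ lies outside $\Phi_d\mathcal K$. Indeed, suppose that $\pm y=\Phi_dX_\pm$ with $X_\pm\in\mathcal K$. Then $\Phi_d(X_++X_-)=0$. As there is no inertial phantom, $M_{X_+}+M_{X_-}=0$ along the reference. Both terms are positive semidefinite, so Lemma 3 makes $y=\Phi_dX_+$ constant, a contradiction. Changing the sign of $\rho_1$ if necessary, assume that $y\notin\Phi_d\mathcal K$.

For $j\ge1$, define

$$X^{(j)}=(j\rho_0+\rho_1/j)(j\rho_0+\rho_1/j)^T+\Theta/j\in\operatorname{int}\mathcal K,$$

where the first term is placed on link $i$. By (1), $\rho_0\rho_0^T$ produces no torque, and $\rho_0\rho_1^T+\rho_1\rho_0^T$ produces the torque $y$. Hence $\Phi_dX^{(j)}\to y$ uniformly. Put

$$\delta_0=2+\sup_j\|\Phi_d(X^{(j)}-\Theta)\|_\infty,$$

which does not depend on the gains.

Apply Lemma 5 with $\eta=1$. At stage $j$, let $z_0$ be the current rest value of $z$, and put $X(\mu)=(1-\mu)\nabla F(z_0)+\mu X^{(j)}$ for $0\le\mu\le1$. Let $\zeta(\mu)$ minimize $F_{X(\mu)}$ on $(z_0+\mathcal N^\perp)\cap\Omega$. By Lemma 1 and the implicit function theorem, this minimizer exists, is unique and is smooth in $\mu$. It satisfies

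$$\zeta(0)=z_0,\qquad \nabla F(\zeta(\mu))-X(\mu)\in\mathcal N.$$

Lemma 6 with $\psi=0$ and a sufficiently small $\eta\le1$ leads to a rest state, at a time $t_j$, with $\|\Phi_d(\hat\Theta(t_j)-X^{(j)})\|_\infty\le1/j$. By induction and convexity, $\|\Phi_d(X(\mu)-\Theta)\|_\infty\le\delta_0-1$ at every stage. Hence $|d|\le\delta_0$.

Thus $\Phi_d\hat\Theta(t_j)\to y$. If $\hat\theta(t_j)$ were bounded, then $\beta(t_j)$ would be bounded too. A subsequence of $\hat\Theta(t_j)$ would converge to some $X\in\mathcal K$ with $\Phi_dX=y$, which is impossible. ∎
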